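\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\lap}{\lessapprox}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\TV}[1]{\mathrm{TV}(#1)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dG}{d_\Gamma}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Nearly minimax convergence of level-sets in total variation regularized planar tomography}
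\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a rate for the Hausdorff convergence of level-sets in total variation regularization of the planar Radon transform on a disk. The objects are piecewise constant with disjoint $C^{1,1}$ edges, and the noise, of level $\eps$, is either deterministic or Gaussian white noise. With the parameter $\alpha=\eps^{4/5}$, and for levels away from the values of the object, the boundaries of the level-sets have the correct topology and lie within $\eps^{4/5}|\log\eps|^C$ of the true ones. For white noise this holds with high probability. No reconstruction method achieves a better exponent on this class. No source condition is assumed.
\end{abstract}

\section{Introduction}
Total variation regularization is used in tomography mainly because it is expected to put edges in the right place. The results that come closest to expressing this expectation state that level-sets of the regularized solutions converge in Hausdorff distance as the noise and the regularization parameter vanish.

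Under the source condition of \cite{BurOsh04}, such convergence was proved in \cite{ChaDuvPeyPoo17} for planar denoising and in \cite{IglMerSch18} for linear inverse problems. Iglesias and Mercier \cite{IglMer20} treated every dimension and measurements in Banach spaces, and showed that for the planar Radon transform with $L^2$ data one should work on a bounded domain. For denoising, the source condition was removed in \cite{IglMer21}. Under a non-degenerate source condition and for smoother operators, \cite{DecDuvPet23} obtains convergence of the edges in $C^2$. These convergence theorems are qualitative, and they concern noise of finite norm. Rates are available in integral norms, see \cite{HolWir22} for anisotropic total variation and \cite{AlaMun20} for multiscale estimators in white noise. Elementwise errors and level-sets for denoising on a grid are studied in \cite{Zha26}.

Statistics provides a benchmark for what a rate should be. For Radon data in white noise of level $\eps$, and objects that are $C^2$ away from a $C^2$ edge, Cand\`es and Donoho \cite{CanDon02} found mean squared errors of order $\eps^{1/2}$ for linear methods and $\eps^{2/3}$ for wavelet shrinkage. Curvelet shrinkage essentially reaches the optimal order $\eps^{4/5}$. For convex edges, a nearly optimal estimator based on the support function is constructed in \cite{GolSpo06}. Both optimal procedures are designed around the direction of the edge, whereas the total variation is isotropic and has a single parameter.

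Our aim is to show that total variation regularization nevertheless locates edges at the optimal rate, and does so uniformly along them. We take $\Omega=B(0,1)\subset\R^2$ and study the minimizer $u_{\alpha,w}$ of
\begin{equation}\label{eq:P}\tag{$P_{\alpha,w}$}
\inf_{u\in X}\ \frac12\|Au\|_Y^2-\scal{Au^\dag+w}{Au}+\alpha\TV{u},
\end{equation}
where $X$ consists of the functions of $\BV(\R^2)$ vanishing outside $\Omega$. Here $A$ is the Radon transform, or another operator satisfying (A1) and (A2) below, with values in a Hilbert space $Y$. The object $u^\dag$ is piecewise constant, and jumps across a union $\Gamma$ of disjoint closed $C^{1,1}$ curves inside $\Omega$. We say that $w$ has \emph{level} $\eps$ if either $w\in Y$ with $\|w\|_Y\ls\eps$, or $w$ is $\eps$ times a Gaussian white noise on $Y$. In the first case \eqref{eq:P} is the usual least squares problem with a constant removed.

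The main result is Theorem \ref{thm:main}. For small $\alpha$ and $\eps\ls\alpha^{5/4}$ it gives, with high probability in the white noise case,
\[
|u_{\alpha,w}(x)-u^\dag(x)|\ls\frac{\alpha|\log\alpha|^C}{\operatorname{dist}(x,\Gamma)}\quad\text{for a.e. }x\in\Omega .
\]
With $\alpha=\eps^{4/5}$, it follows for each fixed $s$ which is not a value of $u^\dag$ that
\[
d_H\big(\partial\{u_{\alpha,w}>s\},\partial\{u^\dag>s\}\big)=O\big(\eps^{4/5}|\log\eps|^C\big).
\]
This is minimax optimal up to the logarithm. The squared $L^2$ error obeys the same bound, so on piecewise constant objects total variation also attains the exponent of \cite{CanDon02}.

The Bregman distance to $u^\dag$ only controls the displacement of the edge on average, and the main difficulty is to exclude that the error concentrates on a short arc. We do this by sliding the level-sets along the edge, in both directions and at every scale. Opposite inner variations have been combined with convexity of the data term in \cite{Val15,ChaLas23} to study jump sets, and a related reparametrization argument gives time regularity in mean field games \cite{ProSan17}. Here they show that neighboring arcs carry almost the same error.

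\subsection{Preliminaries}
Constants $c,C>0$ depend only on $A$ and on the number $\rho$ of Definition \ref{def:class}, and $\alpha$ is small in terms of these. We set $\ell:=\log(1/\alpha)$ and write
\[
a\lesssim b\ \text{ if }\ a\ls Cb,\qquad a\lap b\ \text{ if }\ a\ls\ell^Cb .
\]
The $L^p$ norm is $\|\cdot\|_p$. We fix $\psi\in C_c^\infty((-1,1))$ with $0\ls\psi\ls1$ and $\psi=1$ on $[-\frac12,\frac12]$. For the standard facts on $\BV$ that we use, see \cite{AmbFusPal00}. The boundary of a set $F$ of finite perimeter is understood as the support of $D1_F$.

\paragraph{The operators.}
For $g\in L^2(\R^2)$ with compact support, let
\[
[g]^2:=\iint\frac{g(x)g(y)}{|x-y|}\dd x\dd y .
\]
This is a multiple of the squared $\dot H^{-1/2}(\R^2)$ norm. We assume that $A:L^2(\Omega)\to Y$ is linear and bounded, and that:
\begin{itemize}
\item[(A1)] $A^\ast A$ has a kernel $N$ with $|N(x,y)-k(x,x-y)|\ls C$, where $k\in C^2(\overline\Omega\times(\R^2\setminus\{0\}))$ is positively homogeneous of degree $-1$ in its second argument.
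\item[(A2)] $[g]\lesssim\|Ag\|_Y$ for all $g\in L^2(\Omega)$.
\end{itemize}
The Radon transform with values in $L^2(\mathbb S^1\times\R)$ satisfies both, since $N(x,y)=2/|x-y|$ \cite{Nat01}. Radon transforms with a $C^2$ weight satisfy (A1), and are covered whenever the stability estimate (A2) holds.

We apply $A$ to functions on $\R^2$ by restricting them to $\Omega$. By (A1) and the Hardy--Littlewood--Sobolev inequality,
\begin{equation}\label{eq:HLS}
\|Ag\|_Y\lesssim[\,|g|\,]\lesssim\|g\|_{4/3}.
\end{equation}
If $R$ is a rectangle with sides $b\gs\delta$, then $\int_R|x-y|^{-1}\dd y\lesssim\delta\log(2b/\delta)$ for all $x$. Hence, for any subset $F$ of a bi-Lipschitz image of $R$ (with bounded constants),
\begin{equation}\label{eq:rect}
\|A1_F\|_Y^2\lesssim|R|^2\,b^{-1}\log(2b/\delta).
\end{equation}
We also need to test against discontinuous functions, which costs only a logarithm.

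\begin{lemma}\label{lem:test}
Let $\alpha\ls a\ls1$, and let $S$ be supported in a ball of radius $Ca$, with $|S|\ls1$ and $\TV S\lesssim a$. Then
\[
\Big|\int Sg\Big|\lesssim(a\ell)^{1/2}\|Ag\|_Y+\alpha^2\TV g\quad\text{for all }g\in X .
\]
\end{lemma}
\begin{proof}
Let $S_\delta$ be a mollification of $S$ at scale $\delta=\alpha^2$. Moving the mollifier onto $g$ gives $|\int(S-S_\delta)g|\ls\delta\TV g$. Moreover
\[
\|S_\delta(\cdot+y)-S_\delta\|_2^2\lesssim\min\big(a|y|^2/\delta,\ a|y|,\ a^2\big).
\]
Integrating against $|y|^{-3}\dd y$ we get $\|S_\delta\|^2_{\dot H^{1/2}}\lesssim a\ell$. Duality and (A2) finish the proof.
\end{proof}

\paragraph{The objects and their edges.}
\begin{definition}\label{def:class}
For $0<\rho<1$, the class $\U_\rho$ consists of the functions $u^\dag\in X$ with $|u^\dag|\ls1/\rho$ that are locally constant outside a set $\Gamma\subset B(0,1-\rho)$ and jump across it. Here $\Gamma$ is a nonempty finite union of disjoint closed $C^{1,1}$ curves, with reach at least $\rho$: every $x$ with $\dG(x):=\operatorname{dist}(x,\Gamma)<\rho$ has a unique nearest point $\pi(x)\in\Gamma$.
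\end{definition}
On this class the length of $\Gamma$ and $\TV{u^\dag}$ are bounded. We denote by $\nu$ the unit normal of $\Gamma$ pointing towards the larger value of $u^\dag$.

Put $\rho_0=\rho/100$ and $Q=(-\rho_0,\rho_0)^2$. Given $p\in\Gamma$, take Cartesian coordinates with $p=0$ and $\nu(p)=(0,-1)$. Near $p$, the set $\Gamma$ is the graph of a function $\gamma$, which we extend to $\R$ so that
\[
\gamma(0)=\gamma'(0)=0,\qquad|\gamma'|\ls1/10,\qquad|\gamma''|\ls2/\rho .
\]
The \emph{chart at $p$} is the area preserving map $\Psi(x)=(x_1,x_2+\gamma(x_1))$. On $2Q$ we have $|x_2|/2\ls\dG(\Psi x)\ls|x_2|$, and there are $c_+>c_-$ such that $u^\dag\circ\Psi=c_+$ for $x_2<0$ and $u^\dag\circ\Psi=c_-$ for $x_2>0$.

\paragraph{Almost minimal sets.}
We use the following form of Tamanini's theorem on regularity and convergence of almost minimal boundaries \cite[Thm.\ 1.9]{Tam84}.
\begin{prop}\label{prop:tam}
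There is $c_0>0$ with the following property. Assume that $F$ has finite perimeter in $B(0,1)$, that $|(F\Delta\{x_2<0\})\cap B(0,1)|\ls c_0$, and that
\[
\per(F;B(y,r))\ls\per(F';B(y,r))+r^{5/4}\quad\text{whenever }F\Delta F'\Subset B(y,r)\subset B(0,1).
\]
Then in $(-\frac12,\frac12)^2$ the set $F$ agrees almost everywhere with the subgraph of a $C^1$ function of $C^1$ norm at most $1/100$.
\end{prop}

\subsection{Organization of the paper}
We start with a family of perturbed disks, which shows that no method can do better than the exponent $4/5$. We then estimate the noise in a way adapted to the direction of the edges, and obtain the rate in the mean. This is enough to make the relevant level-sets graphs over $\Gamma$. Next, tangential deformations of these graphs turn the mean estimate into a uniform one. We close with remarks on the role of the assumptions.

\section{The noise sets a limit: thin bumps on a disk}
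The lower bound follows the usual scheme for boundary estimation, see \cite{KorTsy93,CanDon02}.

\begin{prop}\label{prop:lower}
Let $\rho$ be smaller than an absolute constant and let $\eps$ be small. Consider any method producing a set $\widehat\Gamma$ from the data $Au^\dag+w$.
\begin{enumerate}
\item For white noise of level $\eps$, there is a characteristic function $u^\dag\in\U_\rho$ for which $d_H(\widehat\Gamma,\Gamma)\gs c\,\eps^{4/5}$ with probability at least $1/2$.
\item There are a characteristic function $u^\dag\in\U_\rho$ and $w$ with $\|w\|_Y\ls\eps$ for which $d_H(\widehat\Gamma,\Gamma)\gs c\,\eps^{4/5}|\log\eps|^{-2/5}$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $a>0$ be small, $M=\lfloor1/a\rfloor$ and $u_0=1_{B(0,1/2)}$. For $1\ls i\ls M$, let $u_i$ be the characteristic function of the set given in polar coordinates $(r,\phi)$ by
\[
r<\tfrac12+a^2\psi\big((\phi-4ia)/a\big).
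\]
These radial functions are bounded in $C^2$ and close to $1/2$ in $C^1$, so all $u_i$ belong to $\U_\rho$. Their edges are at mutual Hausdorff distance at least $a^2/2$. By \eqref{eq:rect},
\[
\|A(u_i-u_0)\|_Y^2\lesssim a^5\log(1/a).
\]

For white noise, the Kullback--Leibler divergence between the laws of the data for $u_i$ and $u_0$ is $\|A(u_i-u_0)\|_Y^2/(2\eps^2)$. If $a=c\,\eps^{2/5}$ with $c$ small, it is at most $\frac1{16}\log M$. Under this bound and for $M$ large, \cite[Thm.\ 2.5]{Tsy09} states that for one of the hypotheses the error is at least half the separation with probability at least $1/2$.

For the second claim, choose $a$ with $a^5\log(1/a)=c\,\eps^2$. Then $Au_0$ is an admissible datum for both $u_0$ and $u_1$.
\end{proof}

\section{Convergence of minimizers in the mean}
From now on $u^\dag\in\U_\rho$ is fixed and $w$ has level $\eps\ls\alpha^{5/4}$. We fix a set $\mathcal P\subset\Gamma$ of at most $C/\alpha$ points such that every point of $\Gamma$ is within $\alpha/2$ of $\mathcal P$. All charts below are charts at points of $\mathcal P$.

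The first step is to give a meaning to $n(g):=\scal{w}{Ag}$ for all $g\in\BV(\R^2)$ at once, and to estimate it.

\begin{lemma}\label{lem:noise}
The map $n$ has a version which is a linear functional on $\BV(\R^2)$, and the following estimates hold, in the white noise case with probability at least $1-\alpha^2$. For all $g\in\BV(\R^2)$,
\begin{equation}\label{eq:N1}
|n(g)|\lap\alpha^{5/4}\|g\|_1^{1/4}\TV g^{3/4}.
\end{equation}
For every chart and all $G\in\BV(\R^2)$ supported in $\overline Q$,
\begin{equation}\label{eq:N2}
|n(G\circ\Psi^{-1})|\lap\alpha\|G\|_1+\alpha^{3/2}|D_1G|(\R^2)+\alpha^2\TV G .
\end{equation}
Almost surely, \eqref{eq:N1} holds with some finite constant.
\end{lemma}
\begin{proof}
We treat white noise. For $w\in Y$, the Cauchy--Schwarz inequality replaces the Gaussian tail bounds.

If $R$ is a dyadic square of side $2^{-j}$, $j\gs0$, then by \eqref{eq:rect} $n(1_R)$ is a centered Gaussian with standard deviation at most $C\eps2^{j/2}|R|$. It vanishes unless $R$ meets $\Omega$. By a union bound, outside an event of probability $\alpha^2/2$ all these squares satisfy
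\[
|n(1_R)|\lesssim\eps(\ell+j)^{1/2}2^{j/2}|R|\lap\eps2^{3j/4}|R| .
\]
By the Borel--Cantelli lemma, the same holds almost surely with a finite random constant.

Let $P_j$ be the averaging operator on these squares. Then
\[
\|P_{j+1}g-P_jg\|_1\lesssim\min\big(\|g\|_1,2^{-j}\TV g\big),
\]
and by the Sobolev inequality the same bound with $j=0$ holds for $P_0g$ on $(-1,1)^2$. Summing in $j$ shows that $\lim_jn(P_jg)$ exists for all $g$, is linear, and satisfies \eqref{eq:N1}. For each fixed $g$ it equals $\scal w{Ag}$ almost surely, because $P_jg\to g$ in $L^2$. This limit is our version of $n$.

For \eqref{eq:N2}, let $h=\alpha^{1/2}$ and choose $\delta\in(\alpha^3/2,\alpha^3]$ such that $h/\delta$ is a power of two. For $b=\delta,2\delta,\dots,h$, let $\Pi_b$ be the averaging operator on the grid of rectangles of width $b$ and height $\delta$. The number of charts, and of such rectangles $R$ meeting $\overline Q$, is polynomial in $1/\alpha$. So by \eqref{eq:rect}, outside another event of probability $\alpha^2/2$, all of them satisfy
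\[
|n(1_{\Psi(R)})|\lap\eps b^{-1/2}|R| .
\]
We decompose
\[
G=\Pi_hG+\sum_{\delta<b\ls h}(\Pi_{b/2}-\Pi_b)G+(G-\Pi_\delta G).
\]
Up to powers of $\ell$, the first term contributes $\eps h^{-1/2}\|G\|_1$. The one-dimensional Poincar\'e inequality gives $\|(\Pi_{b/2}-\Pi_b)G\|_1\lesssim b|D_1G|(\R^2)$, so the sum contributes $\eps h^{1/2}|D_1G|(\R^2)$. The last term has $L^1$ norm at most $C\delta\TV G$ and total variation at most $C\TV G$, so by \eqref{eq:N1} it contributes $\alpha^{5/4}\delta^{1/4}\TV G$. Since $\eps\ls\alpha^{5/4}$, this is \eqref{eq:N2}.
\end{proof}

Up to a constant, the functional in \eqref{eq:P} is
\[
J(u)=\tfrac12\|A(u-u^\dag)\|_Y^2-n(u-u^\dag)+\alpha\TV u .
\]
The mollification $g_r$ of $g\in X$ at a scale $r\ls1$ satisfies
\begin{equation}\label{eq:moll}
\|g_r\|_1\lesssim\|g_r\|_2\lesssim r^{-1/2}[g]\lesssim r^{-1/2}\|Ag\|_Y ,
\end{equation}
so $\|g\|_1\lesssim r\TV g+r^{-1/2}\|Ag\|_Y$. With \eqref{eq:N1}, this makes $J$ coercive on $X$. Also by \eqref{eq:N1}, $n$ is continuous along bounded sequences in $X$ that converge in $L^1$. Hence $J$ has a minimizer, almost surely in the white noise case, and it is unique by (A2).

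In the rest of the paper we assume \eqref{eq:N1} and \eqref{eq:N2}, and no more probability is used. We write $u=u_{\alpha,w}$ and $e=u-u^\dag$. The optimality condition is
\begin{equation}\label{eq:opt}
\TV{u+g}-\TV u\gs v(g):=\frac1\alpha\big(n(g)-\scal{Ae}{Ag}\big)\quad\text{for all }g\in X,
\end{equation}
which is equivalent to
\begin{equation}\label{eq:strong}
J(u+g)-J(u)\gs\tfrac12\|Ag\|_Y^2\quad\text{for all }g\in X.
\end{equation}

Consider the Lipschitz vector field $z=(1-2\dG/\rho)_+\,\nu\circ\pi$. With $\vartheta=Du/|Du|$, the corresponding Bregman distance \cite{BurOsh04,ChaDuvPeyPoo17} is
\[
\B:=\int(1-z\cdot\vartheta)\dd|Du|=\TV u-\TV{u^\dag}+\int e\div z .
\]
We have $2(1-z\cdot\vartheta)=|z-\vartheta|^2+1-|z|^2$. Since $z$ is Lipschitz, this gives
\begin{equation}\label{eq:tilt}
\dG\lesssim1-z\cdot\vartheta\ \text{ in }\overline\Omega,\qquad
\big|\vartheta(x)-\nu(x_1,\gamma(x_1))\big|^2\lesssim1-z\cdot\vartheta\ \text{ in }\Psi(Q).
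\end{equation}

\begin{prop}\label{prop:mean}
We have $\TV u\lesssim1$ and $\|Ae\|_Y+\B+\|e\|_1\lap\alpha$.
\end{prop}
\begin{proof}
By \eqref{eq:N1}, $|n(e)|\lap\alpha^{5/4}\TV e$. Therefore $J(u)\ls J(u^\dag)$ gives $\TV u\lesssim1$. It also gives
\[
\tfrac12\|Ae\|_Y^2+\alpha\B\ls n(e)+C\alpha\|e\|_1 .
\]
Take a smooth partition of unity $(\zeta_i)_{i\gs0}$, with a bounded number of elements and bounded gradients, such that $\zeta_0$ vanishes on $\{\dG\ls\rho_0/10\}$ and each other $\zeta_i$ is supported in $\Psi(Q)$ for some chart.

By \eqref{eq:tilt}, $\TV{\zeta_0e}\lesssim\B+\|e\|_1$, and to this piece we apply \eqref{eq:N1}. For $G=(\zeta_ie)\circ\Psi$, note that $D_1(u^\dag\circ\Psi)=0$ in $Q$ and that $(1,\gamma')$ is orthogonal to $\nu$. By \eqref{eq:tilt} and the Cauchy--Schwarz inequality, $|D_1G|(\R^2)\lesssim\B^{1/2}+\|e\|_1$, and we apply \eqref{eq:N2}. Altogether
\[
|n(e)|\lap\alpha\|e\|_1+\alpha^{5/4}\B+\alpha^{3/2}\B^{1/2}+\alpha^2 .
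\]
Absorbing the terms with $\B$, we obtain
\begin{equation}\label{eq:basic}
\|Ae\|_Y^2+\alpha\B\lap\alpha\|e\|_1+\alpha^2 .
\end{equation}

We now claim that for $0<\lambda<\rho_0/10$,
\begin{equation}\label{eq:interp}
\|e\|_1\lesssim\lambda\B+(\lambda^{-1}+\ell^{1/2})\|Ae\|_Y+\alpha^2 .
\end{equation}
By \eqref{eq:tilt}, $|De|(\{\dG\gs\lambda/2\})\lesssim\B/\lambda$. Mollifying at scale $\lambda^2$ and using \eqref{eq:moll}, we get
\begin{equation}\label{eq:away}
\int_{\{\dG\gs\lambda\}}|e|\lesssim\lambda\B+\lambda^{-1}\|Ae\|_Y .
\end{equation}

The set $\{\dG<\lambda\}$ is covered by a bounded number of sets $\Psi(Q_\lambda)$, where $Q_\lambda=Q\cap\{|x_2|<2\lambda\}$. In one such chart put $\tilde e=e\circ\Psi$, and let $\omega(x_1)$ be the positive variation of $u\circ\Psi(x_1,\cdot)$ on $(-4\lambda,4\lambda)$. Where $\vartheta_2>0$, the vector $\vartheta$ is far from $\nu$, so \eqref{eq:tilt} gives $\int\omega\dd x_1\lesssim\B$. For $x_2,x_2'$ of the same sign with $|x_2|<2\lambda<|x_2'|<4\lambda$, we have
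\[
\sign(x_2)\,\tilde e(x_1,x_2)\gs-|\tilde e(x_1,x_2')|-\omega(x_1).
\]
Averaging in $x_2'$ bounds the negative part of $\sign(x_2)\tilde e$, and leads to
\[
\int_{Q_\lambda}|\tilde e|\ls\int_{Q_\lambda}\sign(x_2)\,\tilde e+C\lambda\B+2\int_{\{\dG\gs\lambda\}}|e| .
\]
We estimate the first term on the right by Lemma \ref{lem:test}, with $a=1$ and $S=(\sign(x_2)1_{Q_\lambda})\circ\Psi^{-1}$. Together with \eqref{eq:away}, this proves \eqref{eq:interp}.

Finally, insert \eqref{eq:interp} in \eqref{eq:basic}, with $\lambda$ a sufficiently large negative power of $\ell$. We get $\|Ae\|_Y^2+\alpha\B\lap\alpha\|Ae\|_Y+\alpha^2$, which bounds $\|Ae\|_Y$ and $\B$. Then \eqref{eq:interp} bounds $\|e\|_1$.
\end{proof}

\section{Regularity of level-sets}
Proposition \ref{prop:mean} controls the subgradient $v$ up to a power of $\ell$. This yields regularity of the level-sets $U_s:=\{u>s\}$ at a scale that is only logarithmically small. The density estimates are obtained as in \cite{ChaDuvPeyPoo17,IglMer20}, and uniform bounds are deduced from them as in \cite{BreIglMer22}.

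\begin{prop}\label{prop:graphs}
There are $r_1\in(0,\rho_0/10)$ and $s_0>0$, with $1/r_1\lap1$ and $s_0\lap\alpha$, such that:
\begin{enumerate}
\item $|e|<s_0$ a.e.\ on $\{\dG\gs r_1/8\}$.
\item In each chart, $c_--s_0\ls u\ls c_++s_0$ a.e.\ on $\Psi(Q)$.
\item In each chart and for each $s\in I:=(c_-+s_0,c_+-s_0)$, up to a null set
\[
\Psi^{-1}(U_s)\cap Q=\{x\in Q\mid x_2<\eta_s(x_1)\},
\]
where $\eta_s\in C^1$, $|\eta_s|\ls r_1$ and $|\eta_s'|\ls1/2$. Moreover,
\begin{equation}\label{eq:Kglob}
\int_I\int_{-\rho_0}^{\rho_0}|\eta_s'|^2\dd x_1\dd s\lap\alpha .
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
For $g\in X$ we have $\|g\|_{4/3}\ls\|g\|_1^{1/2}\|g\|_2^{1/2}\lesssim\|g\|_1^{1/4}\TV g^{3/4}$. Thus \eqref{eq:HLS}, \eqref{eq:N1} and Proposition \ref{prop:mean} give
\begin{equation}\label{eq:v}
|v(g)|\lap\|g\|_1^{1/4}\TV g^{3/4}.
\end{equation}
If $g$ is supported in a ball of radius $r$, then $\|g\|_1\lesssim r\TV g$. We can therefore choose $r_1$, a negative power of $\ell$, such that all these $g$ satisfy
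\begin{equation}\label{eq:vloc}
|v(g)|\ls\tfrac1{20}(r/r_1)^{1/4}\TV g .
\end{equation}

\emph{Minimality of the level-sets.} By \eqref{eq:opt} and homogeneity, $v\ls\mathrm{TV}$ on $X$, with equality at $u$. Let $u'\in X$ be the truncation of $u$ between levels $s<s'$, minus its value at infinity. The coarea formula gives $\TV u=\TV{u'}+\TV{u-u'}$, so $v(u')=\TV{u'}$.

As $s'\downarrow s$, the functions $u'/(s'-s)$ converge in $L^1$ to $1_{U_s}$ minus its value at infinity. By \eqref{eq:v} they stay bounded in $X$, so the equality passes to the limit. Hence for every $s$,
\begin{equation}\label{eq:lsmin}
\per(U_s)\ls\per(F)+|v(1_F-1_{U_s})|\quad\text{whenever }F\Delta U_s\subset\Omega .
\end{equation}

\emph{Uniform bounds.} Suppose that $B(y,r_1)\subset\Omega$ or $s>0$, and let $V(r)=|U_s\cap B(y,r)|$. Taking $F=U_s\setminus B(y,r)$ in \eqref{eq:lsmin} and using \eqref{eq:vloc}, we get
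\[
\tfrac{19}{20}\per(U_s\cap B(y,r))\ls2V'(r)\quad\text{for a.e. }r\ls r_1 .
\]
If $V(r)>0$ for all $r>0$, the isoperimetric inequality then gives $V(r)\gs cr^2$ for $r\ls r_1$. The complement of $U_s$ is treated in the same way when $B(y,r_1)\subset\Omega$ or $s<0$. By Chebyshev's inequality, for $r\ls r_1$ and $b\in\R$,
\[
\operatorname*{ess\,sup}_{B(x,r)}\,(u-b)_\pm\lesssim r^{-2}\int_{B(x,2r)}(u-b)_\pm ,
\]
provided that $B(x,2r_1)\subset\Omega$ or $b=0$.

We use this with $r=r_1/32$. For the first item we take $b=u^\dag(x)$, which vanishes near $\partial\Omega$. For the second we take $(u-c_+)_+$ and $(u-c_-)_-$. In each case the integrand is at most $|e|$, so both items follow from $\|e\|_1\lap\alpha$. Enlarging $s_0$ by a power of $\ell$, we also have $\|e\|_1/s_0\ls c_0r_1^2/2$.

\emph{Graphs.} Let $B(y,r)\subset\Omega$ with $r\ls r_1$. Comparing with $U_s\setminus B(y,r)$ gives $\per(U_s;B(y,r))\ls7r$. So \eqref{eq:lsmin} and \eqref{eq:vloc} imply
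\[
\per(U_s;B(y,r))\ls\per(F;B(y,r))+r(r/r_1)^{1/4}\quad\text{if }F\Delta U_s\Subset B(y,r).
\]
Let $s\in I$ and $q\in\Gamma\cap\Psi(Q)$. In $B(q,r_1)$, the set $U_s$ differs from $\{u^\dag>s\}$ by an area of at most $\|e\|_1/s_0$. The latter set differs from its tangent half-plane by an area of at most $Cr_1^3$. After rescaling by $r_1$, Proposition \ref{prop:tam} applies. It shows that in a square of side $r_1$ centered at $q$, $U_s$ is a subgraph over the tangent line, with slope at most $1/100$ and height at most $r_1/100$.

Farther from $\Gamma$, $U_s$ agrees with $\{u^\dag>s\}$ by the first item. This gives the functions $\eta_s$. Finally, \eqref{eq:Kglob} follows from the coarea formula, \eqref{eq:tilt} and $\B\lap\alpha$.
\end{proof}

\section{Behavior along the edges}
Fix a chart. We keep only the part of the error that comes from the levels in $I$, by setting
\[
E(x):=\int_I\big(1_{\{x_2<\eta_s(x_1)\}}-1_{\{x_2<0\}}\big)\dd s\quad\text{for }x\in Q,
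\]
and $E=0$ outside $Q$. If $I$ is empty then $E=0$. Otherwise $E=(\bar u-\bar u^\dag)\circ\Psi$ on $Q$, where the bar denotes truncation to $\overline I$. By Proposition \ref{prop:graphs},
\begin{equation}\label{eq:core}
|E|=\sign(x_2)E\ls|e\circ\Psi|\lesssim1\quad\text{and}\quad|e\circ\Psi-E|\lap\alpha\qquad\text{on }Q .
\end{equation}
We measure the displacement of the level-sets and their tilt by
\[
m(x_1):=\int|E|\dd x_2=\int_I|\eta_s(x_1)|\dd s,\qquad K(L):=\int_I\int_{-L}^L|\eta_s'|^2\dd x_1\dd s .
\]

The proof of the main theorem is an absorption argument. It involves a parameter $\theta\in[\alpha^{1/8},\ell^{-1}]$, on which no constant is allowed to depend, and the finite number
\begin{equation}\label{eq:mu}
\mu:=\max\Big(\theta^{-4}\alpha,\ \operatorname*{ess\,sup}_\Omega\,\dG|e|\Big).
\end{equation}
In every chart, $|E(x)|\lesssim\min(1,\mu/|x_2|)$. Since $\mu\gs\alpha$, integrating first in the horizontal variable gives
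\begin{equation}\label{eq:apriori}
\sup m\lap\mu,\qquad\sup_{x\in Q}\int\frac{|E(y)|}{|x-y|}\dd y\lap\mu .
\end{equation}
Our goal is to improve the first of these bounds by a factor $\theta^{1/2}$ near $x_1=0$.

\subsection{Tangential deformations}
Let $\varphi\in C_c^\infty((-1,1))$. Only two fixed choices will be used, so constants may depend on $\varphi$. For $0<L\ls\theta^2$ and $|t|\ls\ell^{-1}$, define
\[
\tau(x_1)=x_1+tL\,\varphi(x_1/L),\qquad T(x)=(\tau(x_1),x_2),
\]
\[
G_t=E\circ T^{-1}-E,\qquad g_t=G_t\circ\Psi^{-1}\in X .
\]
The map $T$ preserves the strip $\{|x_1|<L\}$ and is the identity outside it. Adding $g_t$ to $\bar u$ replaces each $\eta_s$ by $\tilde\eta_s=\eta_s\circ\tau^{-1}$. We put $\kappa(\xi)=1-(1+\xi^2)^{-1/2}$, which is comparable to $\xi^2$ for $|\xi|\ls1$.

\begin{lemma}\label{lem:deform}
There is a number $\Lambda$, independent of $t$ and with $|\Lambda|\lap L\mu^2$, such that
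\begin{equation}\label{eq:deform}
\begin{aligned}
\tfrac12\|Ag_t\|_Y^2\ls{}&t\Big(\Lambda-\alpha\int_I\int\varphi'(x_1/L)\,\kappa(\eta_s')\dd x_1\dd s\Big)+C(t^2+L)\,\alpha K(L)\\
&+\ell^C\Big((t^2+L)L\mu^2+\alpha L\mu+\alpha^{3/2}\big(LK(L)\big)^{1/2}\Big).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:strong}, it suffices to bound $J(u+g_t)-J(u)$. We treat the three terms of $J$ in turn.

\emph{Noise.} The definition of $E$ and \eqref{eq:apriori} give
\[
\|G_t\|_1\lap L\mu,\qquad|D_1G_t|(\R^2)\ls2\int_I\int_{-L}^L|\eta_s'|\lesssim\big(LK(L)\big)^{1/2},\qquad\TV{G_t}\lesssim L .
\]
Hence $|n(g_t)|\lap\alpha L\mu+\alpha^{3/2}(LK(L))^{1/2}$ by \eqref{eq:N2}.

\emph{Total variation.} Let $\Phi(\xi)=(1+\xi^2)^{1/2}$. Since $|Du|=|D\bar u|+|D(u-\bar u)|$, the coarea formula gives
\[
\TV{u+g_t}-\TV u\ls\int_I\int_{-L}^L\big(\Phi(\gamma'+\tilde\eta_s')-\Phi(\gamma'+\eta_s')\big)\dd x_1\dd s .
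\]
On $(-L,L)$ we have $|\gamma'|\lesssim L$. By Taylor's formula with integral remainder,
\[
\Phi(\gamma'+\xi)=\Phi(\gamma')+\Phi'(\gamma')\,\xi+\big(\Phi(\xi)-1\big)+O(L\xi^2).
\]
The first term cancels in the difference, and the last contributes at most $CLK(L)$. In the second we integrate by parts. As $\gamma''$ is bounded, it contributes at most $C\int_{-L}^Lm\lap L\mu$. For the third, we change variables and expand in $\tau'=1+t\varphi'(x_1/L)$:
\begin{align*}
\int_{-L}^L\big(\Phi(\tilde\eta_s')-1\big)&=\int_{-L}^L\Big(\sqrt{\tau'^2+\eta_s'^2}-\tau'\Big)\\
&=\int_{-L}^L\Big(\Phi(\eta_s')-1-t\varphi'(x_1/L)\,\kappa(\eta_s')+O(t^2\eta_s'^2)\Big).
\end{align*}

\emph{Data term.} Let $\bar e=E\circ\Psi^{-1}$. On $\Psi(Q)$ we have $|e-\bar e|\lap\alpha$. The complement of $\Psi(Q)$ is at distance at least $c$ from the support of $g_t$, and $\|e\|_1\lap\alpha$. By (A1),
\[
|\scal{A(e-\bar e)}{Ag_t}|\lap\alpha\|g_t\|_1\lap\alpha L\mu .
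\]
It remains to estimate $\|A(\bar e+g_t)\|_Y^2-\|A\bar e\|_Y^2$, which equals
\begin{equation}\label{eq:double}
\iint E(x)E(y)\Big(N(\Psi Tx,\Psi Ty)\,\tau'(x_1)\tau'(y_1)-N(\Psi x,\Psi y)\Big)\dd x\dd y .
\end{equation}
The integrand vanishes unless $x$ or $y$ lies in the strip. For such pairs, $|x_1|+|y_1|\lesssim L+|x-y|$. Since $|\gamma'(x_1)|\lesssim|x_1|$, assumption (A1), written in the coordinates of the chart, gives
\[
N(\Psi x,\Psi y)=k\big((0,x_2),x-y\big)+O\Big(1+\frac L{|x-y|}\Big).
\]
The same holds for the pair $(Tx,Ty)$, and $|Tx-Ty|$ is comparable to $|x-y|$. By \eqref{eq:apriori} and $\|E\|_1\lap\alpha$, the remainders contribute at most $\ell^C(\alpha L\mu+L^2\mu^2)$ to \eqref{eq:double}.

For the main term, $Tx-Ty=\big((1+tb)(x_1-y_1),\,x_2-y_2\big)$ with $b$ independent of $t$ and $|b|\ls\|\varphi'\|_\infty$. Hence the first two derivatives of
\[
t\mapsto k\big((0,x_2),Tx-Ty\big)\,\tau'(x_1)\tau'(y_1)
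\]
are bounded by $C/|x-y|$. Using \eqref{eq:apriori} again, its contribution is $2t\Lambda+O(\ell^Ct^2L\mu^2)$ with $|\Lambda|\lap L\mu^2$. Adding up the three terms of $J$ gives \eqref{eq:deform}.
\end{proof}

The first application stretches an arc and compresses its surroundings. It shows that the tilt cannot concentrate.

\begin{lemma}\label{lem:tilt}
For $\alpha\ls L\ls\theta^2$ we have $\alpha K(L)\lap L\mu^2$.
\end{lemma}
\begin{proof}
Define
\[
H(L):=\frac1L\int_I\int\psi(x_1/L)\,\kappa(\eta_s')\dd x_1\dd s,
\]
so that $K(L)\lesssim LH(2L)$. Choose $\varphi$ with $\varphi'=2\psi(2\,\cdot)-\psi$. This is possible with compact support because the right hand side has integral zero. The double integral in \eqref{eq:deform} then equals $L\big(H(L/2)-H(L)\big)$.

Take $t=\ell^{-1}$, so that $L\ls t^2$. By Young's inequality, the last term of \eqref{eq:deform} is at most $t^2\alpha K(L)+\ell^C\alpha^2L$. Dropping the left hand side and dividing by $t\alpha L$, we find
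\[
H(L/2)\ls H(L)+C\ell^{-1}H(2L)+\ell^C\mu^2/\alpha .
\]
We iterate this along $L=2^{-j}\theta^2$. By \eqref{eq:Kglob} and \eqref{eq:mu}, the starting values satisfy $H(\theta^2)+H(2\theta^2)\lap\alpha\theta^{-2}\ls\mu^2/\alpha$. At each step, the largest value so far is multiplied by at most $1+C\ell^{-1}$ and increased by at most $\ell^C\mu^2/\alpha$. The scale $\alpha$ is reached in at most $2\ell$ steps, so $H\lap\mu^2/\alpha$ at all these scales. The claim follows since $K$ is nondecreasing.
\end{proof}

The second application slides a long arc by a short distance.

\begin{lemma}\label{lem:slide}
Let $M(a):=a^{-1}\int_0^am\dd x_1$. For $\alpha\ls a\ls\theta^3$,
\[
|M(a)-M(2a)|\lap\theta^{1/2}\mu .
\]
\end{lemma}
\begin{proof}
Take $\varphi=\psi$ and $L=a/\theta\ls\theta^2$, and add the inequalities \eqref{eq:deform} for $t=\theta$ and $t=-\theta$. The terms linear in $t$ cancel. By Lemma \ref{lem:tilt} and $\alpha\ls\theta^4\mu$,
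\begin{equation}\label{eq:gain}
\|Ag_\theta\|_Y^2\lap\theta^2L\mu^2+\alpha L\mu\lesssim\theta a\mu^2 .
\end{equation}
For $t=\theta$ we have $\tau(x_1)=x_1+a$ on $(0,a)$. Thus $G_\theta(x)=E(x_1-a,x_2)-E(x)$ for $a<x_1<2a$. Since $|E|=\sign(x_2)E$,
\[
2a\big(M(a)-M(2a)\big)=\int_{(a,2a)\times\R}\sign(x_2)\,G_\theta .
\]
We split this integral at $|x_2|=a$.

To the inner part we apply Lemma \ref{lem:test} with $S=(\sign(x_2)1_{(a,2a)\times(-a,a)})\circ\Psi^{-1}$. By \eqref{eq:gain}, its absolute value is at most
\[
C(a\ell)^{1/2}\|Ag_\theta\|_Y+C\alpha^2L\lap a\,\theta^{1/2}\mu .
\]
The absolute value of the outer part is at most
\begin{align*}
a\,|D_1E|\big((0,2a)\times\{|x_2|>a\}\big)&\ls a\int_I\int_0^{2a}|\eta_s'|\,1_{\{|\eta_s|>a\}}\dd x_1\dd s\\
&\ls a\,K(2a)^{1/2}\Big(\frac1a\int_0^{2a}m\Big)^{1/2}.
\end{align*}
By \eqref{eq:Kglob} and \eqref{eq:apriori}, this is at most $\ell^Ca(\alpha\mu)^{1/2}\ls\ell^Ca\,\theta^2\mu$.
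\end{proof}

\subsection{Convergence of level-sets}
Summing Lemma \ref{lem:slide} over the scales, we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $A$ satisfy \emph{(A1)} and \emph{(A2)}, and let $0<\rho<1$. There are $C,\alpha_0>0$, depending only on $A$ and $\rho$, with the following property. Let $u^\dag\in\U_\rho$, let $0<\alpha<\alpha_0$, and let $w$ have level $\eps\ls\alpha^{5/4}$. Then the minimizer $u_{\alpha,w}$ of \eqref{eq:P} satisfies all of the following, in the white noise case with probability at least $1-\alpha^2$.
\begin{enumerate}
\item $\|u_{\alpha,w}-u^\dag\|_1+\|u_{\alpha,w}-u^\dag\|_2^2\ls\alpha|\log\alpha|^C$.
\item $|u_{\alpha,w}(x)-u^\dag(x)|\ls\alpha|\log\alpha|^C/\operatorname{dist}(x,\Gamma)$ for a.e.\ $x\in\Omega$.
\item Let $s\in\R$ be at distance $\sigma\gs2\rho^{-1}\alpha|\log\alpha|^C$ from the set of values of $u^\dag$. Then $\partial\{u_{\alpha,w}>s\}$ is a finite union of disjoint closed $C^1$ curves, which $\pi$ maps homeomorphically onto $\partial\{u^\dag>s\}$. If these sets are not empty,
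\[
d_H\big(\partial\{u_{\alpha,w}>s\},\partial\{u^\dag>s\}\big)\ls\frac{\alpha|\log\alpha|^C}{\sigma}.
\]
\end{enumerate}
In particular, $\alpha=\eps^{4/5}$ attains the lower bounds of Proposition \ref{prop:lower} up to a power of $|\log\eps|$.
\end{theorem}
\begin{proof}
The first item follows from Proposition \ref{prop:mean}, since $\|e\|_\infty\lesssim1$ by Proposition \ref{prop:graphs}.

For the second, fix a chart. By Proposition \ref{prop:mean} and \eqref{eq:mu},
\[
M(\theta^3)\ls\theta^{-3}\|e\|_1\lap\theta\mu .
\]
Applying Lemma \ref{lem:slide} at the scales $2^{-j}\theta^3$, at most $2\ell$ times, we get $M(a)\lap\theta^{1/2}\mu$ for some $a\in[\alpha,2\alpha)$. Since $|\eta_s'|\ls1/2$, the function $m$ is Lipschitz with a bounded constant. Therefore
\[
m(x_1)\lap\theta^{1/2}\mu\quad\text{for }|x_1|\ls\alpha .
\]
On each side of $\{x_2=0\}$, the function $|E(x_1,\cdot)|$ is nonincreasing in $|x_2|$, so $|x_2|\,|E(x)|\ls m(x_1)$. With \eqref{eq:core} we obtain
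\begin{equation}\label{eq:improved}
\dG|e|\lap\theta^{1/2}\mu\quad\text{a.e. on }\Psi\big(Q\cap\{|x_1|\ls\alpha\}\big).
\end{equation}

These sets cover $\{\dG<r_1/8\}$ as the chart varies. Indeed, given such a point $x$, choose $p\in\mathcal P$ within $\alpha/2$ of $\pi(x)$. In the coordinates at $p$, the first component of $\nu(\pi(x))$ is at most $\alpha/\rho$ in absolute value, so $|x_1|\ls\alpha/2+\dG(x)\alpha/\rho\ls\alpha$. On $\{\dG\gs r_1/8\}$, the bound in \eqref{eq:improved} follows from Proposition \ref{prop:graphs}. We have shown that
\[
\operatorname*{ess\,sup}_\Omega\,\dG|e|\ls\ell^{C_1}\theta^{1/2}\mu ,
\]
with $C_1$ independent of $\theta$. Now choose $\theta=\ell^{-2C_1-2}$, which is admissible for small $\alpha$. The right hand side is then smaller than $\mu$. By \eqref{eq:mu} this forces $\mu=\theta^{-4}\alpha\lap\alpha$, which is the second item.

For the third, take $C$ so large that $\sigma>s_0$. By the first two items of Proposition \ref{prop:graphs}, $\partial U_s$ has no points in $\{\dG>r_1/8\}$, and none near a component of $\Gamma$ whose two values lie on the same side of $s$. The other components form $\partial\{u^\dag>s\}$, and for them $s\in I$. The proof of Proposition \ref{prop:graphs} shows that near these $\partial U_s$ is a $C^1$ curve crossing each normal segment exactly once. This gives the homeomorphism. Finally, by the second item, $U_s$ and $\{u^\dag>s\}$ agree almost everywhere on $\{\dG>\alpha\ell^C/\sigma\}$, which bounds the Hausdorff distance.
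\end{proof}

\section{Remarks on the dimension and on the assumptions}
\paragraph{Dimension and order of smoothing.}
The Radon transform in the plane smooths by exactly half a derivative, and the proof uses this twice. By \eqref{eq:rect}, the average of the noise over a thin rectangle depends, up to a logarithm, only on its length. By Lemma \ref{lem:test}, the data control the error tested against a function that changes sign across the edge.

The dimension enters \eqref{eq:gain}. There, a cost $\theta^2L$ on an arc of length $L$ is charged to a subarc of length $\theta L$, which leaves the small factor $\theta$. For a hypersurface in $\R^d$ the same count gives $\theta^{3-d}$, so the argument does not extend as it stands to $d\gs3$.

\paragraph{Parameter choice.}
For quadratic data terms, the convergence results of \cite{IglMerSch18,IglMer20} allow any $\alpha$ above a fixed multiple of $\eps$. Theorem \ref{thm:main} singles out the larger choice $\alpha=\eps^{4/5}$, which requires no knowledge of $\rho$ or of the values of $u^\dag$. It makes no claim for smaller parameters. We have not tried to optimize the power of the logarithm.

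\paragraph{Other objects.}
The class $\U_\rho$ allows several components, holes, nonconvex shapes and arbitrarily small jumps. It excludes corners, junctions, and objects that vary between the edges. In particular, the $L^2$ estimate is proved for a smaller class than the piecewise smooth one of \cite{CanDon02}. Whether Theorem \ref{thm:main} has an analogue for that class is left open.

\end{document}
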